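# Constant Regret without Capacity Violation for Traffic Routing under Unknown Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Tolls can steer self-interested travelers toward an efficient use of a road network, but the right tolls depend on private trip attributes. Jalota, Gopalakrishnan, Azizan, Johari, and Pavone showed that when these attributes are i.i.d. over $T$ periods, tolls learned from aggregate edge flows achieve $O(\sqrt T)$ regret and $O(\sqrt T)$ cumulative capacity violation.

We show that neither quantity has to grow with $T$. With the same feedback and the same offline oracle, and given bounds on the number of users and the cost of their outside options, our algorithm has $O(1)$ regret and zero cumulative violation. The constant is polynomial in the numbers of roads and users and is uniform over all distributions. No finite-support, smoothness, or non-degeneracy assumption is needed. In particular, the $\Omega(\sqrt T)$ lower bound previously stated for this problem does not hold. We show that a bound of that order does hold when trip attributes can react to the posted tolls.

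## 1 Introduction

Travelers who choose their own routes have no reason to respect road capacities, and tolls are a classical remedy. If every user's origin-destination (O-D) pair and value of time are known, efficient tolls can be obtained from linear programming duality [2]. A central planner, however, usually sees only how many vehicles used each road.

Jalota et al. [1] formulated this difficulty as an online learning problem. In each period, the planner posts tolls, users with freshly drawn attributes choose routes, and the planner observes the edge flows. Their main result, Theorem 2 of [1], is that dual gradient descent has $O(\sqrt T)$ regret and $O(\sqrt T)$ capacity violation. This rate comes from balancing a step size $\gamma$, which costs $O(\gamma T)$ in regret and $O(1/\gamma)$ in violation.

In this work, we remove the trade-off. The oracle in [1] must respect the capacities in every period, so fluctuations in demand are costly for the oracle too. The planner can therefore afford to move the tolls within a certain region around their optimal value. The size and shape of this region depend on the unknown distribution. We show that the region can be learned from aggregate flows, and that it is always large enough to keep cumulative flows under control.

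### 1.1 Our Contributions

Our main result (Theorem 1) is a tolling algorithm whose regret is bounded independently of $T$ for every i.i.d. distribution, and whose cumulative violation is zero on every sample path.

| | Regret | Violation |
|---|---|---|
| Jalota et al. [1] | $O(\sqrt T)$ | $O(\sqrt T)$ |
| This work | $O(1)$ | $0$ |

Besides the inputs used in [1], the algorithm needs the number of users and an upper bound on the outside option costs. Without the latter, we obtain regret that grows arbitrarily slowly.

We also prove two lower bounds (Theorem 2). The first shows that constant order is optimal. The second shows that order $\sqrt T$ is unavoidable for adaptively chosen attributes.

**Organization:** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the algorithm and its guarantees, and Section 5 lists open questions. Appendix A proves Theorem 1.

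## 2 Literature Review

Learning prices from observed demand has been studied for welfare maximization with limited supply [4] and for taxes in nonatomic congestion games [3]. For a single commodity with fixed supplier costs and constant demand, Jalota, Sun, and Azizan [5] obtain constant regret. For the stochastic network model of [1], we know of no earlier improvement on the square-root rate.

The toll update of [1] is related to dual gradient methods for online linear programming [6]. Faster rates are known there under additional structure. Gao et al. [7] beat $\sqrt T$ under dual error bounds by separating learning from decision making, a separation we also use. Li and Zhang [8] obtain constant regret for finitely many request types, with a distribution-dependent constant. These works compete with a stronger oracle, which pools capacity over time, but they observe each request before acting on it. We observe no individual attributes and place no structure on the distribution.

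Our subroutine comes from online inverse optimization. Building on the variable-metric approach of Sakaue et al. [10], Cai et al. [11] introduced a self-normalized update and a trace potential that give horizon-independent, corruption-robust regret. Our Lemma 2 is their argument with a projection and a restart rule added. Sakaue [12] gives related small-loss bounds for online convex optimization. Such guarantees are useful against a comparator whose own loss is small. Our problem also requires control of the sum of the subgradients, which is the cumulative excess flow, and obtaining this control is the main work of the paper.

We use four other known devices: spreading unused capacity over the remaining periods, as in re-solving policies [9]; exploring on an ellipsoid, as in bandit optimization [13]; John's ellipsoid [14]; and barycentric spanners [15].

## 3 Model and Problem Formulation

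We recall the model of [1]. Throughout, $\|\cdot\|$ is the Euclidean norm (Frobenius for matrices), $y_+=\max\{y,0\}$, and $y_-=\max\{-y,0\}$, applied coordinatewise.

### 3.1 Preliminaries and User Optimization

The network has an edge set $E$ of size $m$. Edge $e$ has travel time $l_e\ge0$ and capacity $c_e>0$. There are $n$ users. In period $t$, user $u$ has an O-D pair with a set $\mathcal P_u^t$ of simple paths, a value of time $v_u^t\ge0$, and an outside option of cost $\lambda_u^t\in[0,\Lambda]$, where $\Lambda>0$. The vector of all attributes is drawn i.i.d. across periods from an unknown distribution $\mathcal D$. Users within a period may be correlated.

Given tolls $\tau\ge0$, user $u$ picks an option attaining
$$
\mu_u^t(\tau)=\min\Big\{\lambda_u^t,\ \min_{P\in\mathcal P_u^t}\sum_{e\in P}(v_u^tl_e+\tau_e)\Big\}.
$$
Ties may be broken by any rule that does not depend on the future. Let $x^t\in\{0,\dots,n\}^m$ be the resulting edge flow. The *system cost* $U_t$ is the users' total cost excluding tolls. Posting the toll $2\Lambda$ on an edge *closes* it, since nobody then uses it.

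### 3.2 System Optimization

Let $U_t^*$ be the least system cost of an assignment of the period-$t$ users to paths and outside options with edge flow at most $c$. Our results hold whether these assignments are integral or fractional.

Replacing $c_e$ by $\min\{c_e,n\}$ leaves $U_t^*$ unchanged, so we assume $c_e\le n$ and put
$$
\nu=n/\min_e c_e\ge1 .
$$
For the integral oracle of [1], edges with $c_e<1$ can be closed permanently without changing $U_t^*$. In that case we may assume $\nu\le n$.

### 3.3 Performance Measures

A policy knows $T,c,n,\Lambda$. It chooses each toll vector from past edge flows and its own randomness. As in [1], its regret and constraint violation are
$$
R_T=\mathbb E\sum_{t=1}^T(U_t-U_t^*),\qquad
V_T=\mathbb E\Big\|\Big(\sum_{t=1}^T(x^t-c)\Big)_+\Big\| .
$$

## 4 Online Learning Traffic Routing Algorithm

We introduce the dual problem in Section 4.1, describe the algorithm in Section 4.2, and state its guarantees in Section 4.3.

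### 4.1 The Dual Problem

The dual function of period $t$ is $\phi_t(\tau)=\sum_u\mu_u^t(\tau)-c\cdot\tau$. Weak duality gives $\phi_t(\tau)\le U_t^*$ for all $\tau\ge0$. Since also $\phi_t(0)\ge0$ and $U_t^*\le n\Lambda$, we have
$$
\Gamma:=\mathbb E\,U_t^*-\max_{\tau\ge0}\mathbb E\,\phi_t(\tau)\in[0,n\Lambda].
$$
The gap $\Gamma$ measures what the oracle pays for meeting the capacities in every period rather than on average. The algorithm does not know it.

It is convenient to rescale the tolls and drop their sign constraint. To *play* $w\in\mathbb R^m$ means to post $\tau=\Lambda\sqrt m\,w_+$, observe the flow $x$, and form the *signal* $g$ with
$$
g_e=\begin{cases}(c_e-x_e)/(n\sqrt m)&\text{if }w_e\ge0,\\ -1/\sqrt m&\text{if }w_e<0.\end{cases}
$$
Lemma 1 shows that $g$ is a subgradient at $w$ of the nonnegative convex function
$$
h_t(w)=\frac{U_t^*-\phi_t(\Lambda\sqrt m\,w_+)}{mn\Lambda}+\frac{\|w_-\|_1}{\sqrt m}.
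$$
We write $H=\mathbb E\,h_t$. The box $\mathcal B=[0,m^{-1/2}]^m$ corresponds to tolls between $0$ and $\Lambda$.

### 4.2 Online Learning Algorithm

The following subroutine chooses points $z_t$ in a compact convex set $Z\subset\mathbb R^d$ of diameter at most one. After each choice, it receives a vector $\gamma_t$ with $\|\gamma_t\|\le1$. We write $\rho_t(z)=\gamma_t\cdot(z_t-z)$ and $\|y\|_A=(y^\top Ay)^{1/2}$.

> **Algorithm 1: Variable-metric updates [11] with restarts**
>
> Begin each epoch at a fixed point of $Z$, with $A=I$. On receiving $\gamma_t\ne0$, set
> $$\sigma=\|\gamma_t\|_{A^{-1}},\qquad A\leftarrow A+\frac{\gamma_t\gamma_t^\top}{6d\sigma},$$
> and let $z_{t+1}$ be the $\|\cdot\|_A$-projection of $z_t-A^{-1}\gamma_t/d$ onto $Z$. If $\gamma_t=0$, change nothing.
>
> Let $\Delta(z)$ be the sum of $\rho_t(z)_-$ over the current epoch. Start a new epoch as soon as $\min_{z\in Z}\Delta(z)>d$.

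The tolling algorithm applies this subroutine to pairs consisting of a center and a symmetric matrix:
$$
Z=\{(a,M):a\in\mathcal B,\ M\succeq0,\ \|M\|\le1\}.
$$
This set has dimension $d\le2m^2$ and diameter at most $2$, and the vectors $\gamma_t$ below have norm at most $3$. Formally, we run Algorithm 1 on $Z/2$ with inputs $\gamma_t/3$ and double its outputs.

We also use John's theorem [14]: for every norm $N$ on $\mathbb R^m$, there is a symmetric $K\succ0$ such that
$$
\|Ky\|\le N(y)\le\sqrt m\,\|Ky\|\quad\text{for all }y.\tag{1}
$$

> **Algorithm 2: Tolls with a learned step matrix**
>
> **Parameters.** Given $\varepsilon\in(0,1]$, let $\beta=\beta_0\varepsilon/\nu$, where $\beta_0\le1/8$ is a small absolute constant. If $T<m^4\nu/\beta$, close all edges throughout. Otherwise set
> $$T_0=m^2+\Big\lfloor\frac{\beta^2T}{m^2\nu}\Big\rfloor,\qquad T_1=T-T_0,\qquad\delta=\frac{m^{3/2}}{T_0}.$$
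>
> **Phase I: Pilot.** For $t=1,\dots,T_0$, obtain $(a_t,M_t)$ from Algorithm 1. Draw $\xi_t$ uniformly from the signed unit vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_m$. Play $w_t=a_t+M_t\xi_t$, observe $g_t$, and give Algorithm 1 the vector
> $$\gamma_t=\Big(g_t,\ \tfrac12(g_t\xi_t^\top+\xi_tg_t^\top)-\tfrac m{T_0}(M_t+\delta I)^{-1}\Big).$$
>
> **Phase II: Step matrix.** Let $\hat a$ minimize $F(a)=\sum_{t\le T_0}|g_t\cdot(w_t-a)|$ over $\mathcal B$, and define
> $$S=F(\hat a)+m^2,\qquad N(y)=\sum_{t\le T_0}|g_t\cdot y|+S\|y\|.$$
> Take $K$ as in (1), let $(\bar a,\bar M)$ be the average of the pairs $(a_t,M_t)$, and set
> $$\chi=\operatorname{tr}\big((\bar M+\delta I)^{-1}K^{-1}\big),\qquad W=\frac{\beta}{\chi\sqrt m}K^{-1},\qquad p=\frac1{T_1}\sum_{t\le T_0}g_t.$$
>
> **Phase III: Toll updates.** Independently draw $\theta$ uniformly from $\{0,\dots,T_1\}$ and $\zeta$ uniformly from the ball of radius $1/T$. Perform two consecutive runs, of lengths $\theta$ and $T_1-\theta$. Each run starts at $\hat a+\zeta$ and plays the iterates
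> $$w_{t+1}=w_t-W(g_t+p).$$
>
> **Safeguard.** If, before some period $t$, an edge satisfies $\sum_{t'<t}x_e^{t'}+n>Tc_e$, close all edges for the remaining periods.

Each ingredient has a specific role. The last term of $\gamma_t$ is the gradient of $-\frac m{T_0}\log\det(M+\delta I)$, so the pilot searches for a large ellipsoid on which $H$ is small. Phase III is dual gradient descent with a step matrix fitted to that ellipsoid. The shift $p$ repays the pilot's flow imbalance, and the perturbation $\zeta$ makes tie-breaking irrelevant. Finally, both run lengths are uniformly distributed although their sum is fixed. As a result, a bound on the imbalance at an average time gives a bound at time $T$.

### 4.3 Regret and Constraint Violation Guarantees

We now state our main result.

**Theorem 1 (Constant Regret and Zero Constraint Violation).** *There are absolute constants $\beta_0,C>0$ such that the following holds for every distribution $\mathcal D$, every $T$, and every $\varepsilon\in(0,1]$. Algorithm 2 satisfies $\sum_{t=1}^Tx^t\le Tc$ on every sample path, so $V_T=0$, and*
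$$
R_T\le\frac{C\,m^5\nu^3n\Lambda}{\varepsilon}-(1-\varepsilon)\Gamma T.
$$
*In particular, $\varepsilon=1/2$ gives $R_T\le2Cm^5\nu^3n\Lambda$ for every $T$.*

*Proof sketch.* The normalized regret equals $\sum_tg_t\cdot w_t-\sum_th_t(w_t)$, and the second sum supplies the term $-\Gamma T$. The pilot yields a matrix $W$ with two properties. It is small enough that the cost of the gradient steps is bounded by values of $H$ on the learned ellipsoid. It is also large enough that the cumulative imbalance is bounded by the value of $H$ at the current iterate. Together, these bound $\sum_t g_t\cdot w_t$ and the final imbalance by a constant plus a small multiple of $\Gamma T$. A similar bound holds for the expected number of periods lost to the safeguard. Appendix A gives the complete proof. ∎

Theorem 1 has two further consequences. First, choosing $\varepsilon=T^{-1/2}$ gives zero violation and $O(\sqrt T)$ regret against the stronger benchmark $T\max_\tau\mathbb E\,\phi_t(\tau)$. Second, suppose the outside option costs are bounded but no bound is known. Running the algorithm with any function $\Lambda(T)\to\infty$ gives $V_T=0$ and $R_T=O(\Lambda(T))$ for all sufficiently large $T$.

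Theorem 1 contradicts the $\Omega(\sqrt T)$ regret lower bound stated as Theorem 3 of [1]. The argument there compares with an allocation that puts two users on an edge of capacity one in the same period, which the oracle defining $R_T$ cannot do. The upper bound of [1] is unaffected. Indeed, its proof works path by path and so allows attributes that depend on the current tolls. Part (ii) below shows that its rate is optimal for that larger class.

**Theorem 2 (Lower Bounds).** *Consider one edge with unit capacity and travel time, and two users with outside option cost one. For every $T$ and every policy:*

*(i) there are fixed values of time for which $R_T+V_T\ge1/12$;*

*(ii) if values of time and tie-breaking may depend on the current toll, they can be chosen so that $2R_T+V_T\ge\sqrt{T/8}$.*

*Proof.* (i) Let $(v_1,v_2)$ be either $(0,1/3)$ or $(2/3,1)$. A flow of one requires a toll in $[1-v_2,1-v_1]$. The two intervals are disjoint, so in one of the instances $x^1\ne1$ with probability at least $1/2$. Let $b\in[0,1]$ be the midpoint of its interval. Checking $x^t=0,1,2$ gives
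$$
U_t-U_t^*+b(x^t-1)=\tfrac16\mathbf 1\{x^t\ne1\}.
$$
Summing over $t$ and taking expectations proves the claim.

(ii) Given the toll $\tau_t$, give both users the value of time $1-\min\{\tau_t,1\}$, and draw an independent uniform sign $\omega_t$. If $\tau_t\le1$, both users are indifferent, and we set $x^t=1+\omega_t$. The regret in that period is $-\tau_t\omega_t$, which has mean zero. If $\tau_t>1$, then $x^t=0$ and the regret is one.

Let $k$ count the periods of the second kind. Then $R_T=\mathbb Ek$ and $\sum_t(x^t-1)\ge\sum_t\omega_t-2k$. Hence $2R_T+V_T\ge\frac12\mathbb E|\sum_t\omega_t|\ge\sqrt{T/8}$ by Khintchine's inequality. ∎

## 5 Conclusion and Future Work

Aggregate flows suffice to match the per-period system optimum up to an additive constant, with no cumulative violation, for every i.i.d. population. This settles the dependence on $T$ in the model of [1] when $n$ and $\Lambda$ are known.

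Several questions remain. Our constant has a higher degree in $m$ and $n$ than that of [1], so the regret improvement concerns long horizons. We have optimized neither this constant nor the computation in Phases I and II. Next, $V_T$ measures excess flow at time $T$, and our algorithm may carry a large imbalance at intermediate times. A guarantee holding at all times would be more useful in practice. Finally, it would be interesting to allow travel times that depend on the flow.

## References

[1] D. Jalota, K. Gopalakrishnan, N. Azizan, R. Johari, M. Pavone. Online learning for traffic routing under unknown preferences. AISTATS 2023. Theorem numbers refer to arXiv:2203.17150, March 2022.

[2] L. Fleischer, K. Jain, M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. FOCS 2004.

[3] Q. Cui, M. Fazel, S. S. Du. Learning optimal tax design in nonatomic congestion games. arXiv:2402.07437.

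[4] A. Roth, A. Slivkins, J. Ullman, Z. S. Wu. Multidimensional dynamic pricing for welfare maximization. arXiv:1607.05397.

[5] D. Jalota, H. Sun, N. Azizan. Online learning for equilibrium pricing in markets under incomplete information. arXiv:2303.11522.

[6] X. Li, C. Sun, Y. Ye. Simple and fast algorithm for binary integer and online linear programming. arXiv:2003.02513.

[7] W. Gao, D. Ge, C. Xue, C. Sun, Y. Ye. Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761.

[8] M. Li, J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

[9] S. Jasin, S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. Mathematics of Operations Research, 2012.

[10] S. Sakaue, T. Tsuchiya, H. Bao, T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. arXiv:2501.14349.

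[11] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.

[12] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

[13] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT 2008.

[14] F. John. Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 1948.

[15] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. Journal of Computer and System Sciences, 2008.

## Appendix A: Proof of Theorem 1

We first express regret and excess flow through the signals. We then analyze the subroutine, the pilot, and the toll updates with the safeguard switched off. Finally, we bound the cost of the safeguard.

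We write $X\lesssim X'$ when $X\le CX'$ for an absolute constant $C$ that does not depend on $\beta_0$.

An open period adds at most $n$ to the flow on each edge, so the safeguard ensures $\sum_tx^t\le Tc$. If $T<m^4\nu/\beta$, then $R_T+\Gamma T\le2n\Lambda T\le2m^4\nu^2n\Lambda/(\beta_0\varepsilon)$, and the theorem holds. We therefore assume $T\ge m^4\nu/\beta$, which gives
$$
T_0\ge m^2,\qquad\frac{\beta^2}{m^2\nu}\le\frac{T_0}T\le\frac{2\beta}{m^2\nu},\qquad\frac{T_0}{T_1}\le\frac1{2\nu}.\tag{2}
$$

### A.1 Generic Bound on Regret

**Lemma 1 (Signals, Regret, and Excess Flow).** *Suppose that playing $w$ in period $t$ produces the flow $x$ and the signal $g$. Let $\Pi$ be the Euclidean projection onto $\mathcal B$.*

*(a) $U_t-U_t^*=mn\Lambda\,(g\cdot w-h_t(w))$ and $x-c\le-n\sqrt m\,g$.*

*(b) $h_t$ is nonnegative and convex, $g\in\partial h_t(w)$, and $\|g\|_\infty\le m^{-1/2}$.*

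*(c) $h_t\le2$ on $\mathcal B$, and $h_t(w)\ge h_t(\Pi w)+\|w-\Pi w\|/(\nu\sqrt m)$.*

*Proof.* At the posted toll $\tau$, we have $\phi_t(\tau)=U_t-\tau\cdot(c-x)$. Put $\tilde g=(c-x)/(n\sqrt m)$. Then $\|\tilde g\|_\infty\le m^{-1/2}$, $g\le\tilde g$, and $g\cdot w=\tilde g\cdot w_++\|w_-\|_1/\sqrt m$. These facts give (a) and the bound on $g$.

Under any other toll $\tau'$, users could keep their choices, so $\phi_t(\tau')\le U_t-\tau'\cdot(c-x)$. Thus, for every $w'$,
$$
h_t(w')\ge\frac{U_t^*-U_t}{mn\Lambda}+\sum_e\max\Big\{\tilde g_ew'_e,-\frac{w'_e}{\sqrt m}\Big\}\ge h_t(w)+g\cdot(w'-w).
$$
A function with a subgradient everywhere is convex, and $h_t\ge0$ by weak duality. This proves (b).

On $\mathcal B$, we have $U_t^*-\phi_t(\tau)\le n\Lambda+c\cdot\tau\le2mn\Lambda$. Lowering a toll above $\Lambda$ to $\Lambda$ changes no $\mu_u^t$. Hence $h_t$ has slope $c_e/(n\sqrt m)\ge1/(\nu\sqrt m)$ in $w_e$ when $w_e>m^{-1/2}$. Its slope is $-1/\sqrt m$ when $w_e<0$. This proves (c). ∎

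By (c), $H$ has a minimizer $w^*\in\mathcal B$, and $J:=H(w^*)=\Gamma/(mn\Lambda)\le2$. By (b), for every $z$,
$$
\big(g_t\cdot(w_t-z)\big)_-\le h_t(z).\tag{3}
$$
Since $w_t$ is independent of $h_t$, we have $\mathbb E\,h_t(w_t)\ge J$. The regret $R_T^\circ$ of the algorithm without the safeguard therefore satisfies
$$
R_T^\circ\le mn\Lambda\Big(\mathbb E\sum_{t=1}^Tg_t\cdot w_t-TJ\Big).\tag{4}
$$
We will express our estimates in terms of
$$
B=T_0J+m^2,\qquad\Xi=\frac{m^2\nu B}{\beta}\le\beta TJ+\frac{3m^4\nu}{\beta}.\tag{5}
$$

### A.2 Guarantee for Algorithm 1

The first two steps of the next proof follow Cai et al. [11].

**Lemma 2 (Subroutine Bound).** *For every input sequence and every $z\in Z$, Algorithm 1 satisfies*
$$
\sum_t|\rho_t(z)|\le62\Big(\sum_t\rho_t(z)_-+d\Big).
$$

*Proof.* Fix an epoch and discard steps with $\gamma_t=0$. Let $A$ and $A'$ be the matrices before and after step $t$, and put $\sigma_t'=\|\gamma_t\|_{A'^{-1}}$.

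*Step 1: The potential.* Since $A\succeq I$, we have $\sigma\le1$. The Sherman–Morrison formula gives $\sigma_t'^2=\sigma^2/(1+\sigma/(6d))$, so $\sigma_t'\ge2\sigma/3$. Jensen's inequality in an eigenbasis of $A'$ gives $\gamma_t^\top A'^{-3/2}\gamma_t\ge\sigma_t'^3/\|\gamma_t\|\ge\sigma_t'^3$. By convexity of $A\mapsto\operatorname{tr}A^{-1/2}$,
$$
\operatorname{tr}A^{-1/2}-\operatorname{tr}A'^{-1/2}\ge\frac{\gamma_t^\top A'^{-3/2}\gamma_t}{12d\sigma}\ge\frac{\sigma_t'^2}{18d}.
$$
The trace starts at $d$, so $\sum_t\sigma_t'^2\le18d^2$ over the epoch.

*Step 2: Points with small $\Delta$.* From now on, $\Delta$ denotes the sum over the whole epoch. Suppose $\Delta(z)\le3d$, and put $D_t=\|z_t-z\|_A$, so that $|\rho_t(z)|\le\sigma D_t$. Projection does not increase the distance to $z$. Hence, whenever $D_t\le6$,
$$
D_{t+1}^2\le D_t^2+\frac{\rho_t(z)^2}{6d\sigma}-\frac{2\rho_t(z)}d+\frac{\sigma_t'^2}{d^2}
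\le D_t^2+\frac{4\rho_t(z)_--|\rho_t(z)|}d+\frac{\sigma_t'^2}{d^2}.
$$
The initial distance is at most one. By induction, $D_t^2\le1+12+18=31$ throughout the epoch. Summing then gives $\sum_t|\rho_t(z)|\le31d$.

*Step 3: All points.* One step increases $\Delta$ by at most one, so some $\hat z\in Z$ has $\Delta(\hat z)\le d+1\le2d$. Given $z\in Z$, let $\alpha=d/\max\{d,\Delta(z)\}$ and $z'=(1-\alpha)\hat z+\alpha z$. Convexity gives $\Delta(z')\le3d$. Since $\alpha\rho_t(z)=\rho_t(z')-(1-\alpha)\rho_t(\hat z)$, Step 2 yields
$$
\sum_t|\rho_t(z)|\le62\max\{d,\Delta(z)\}
$$
over the epoch. Every epoch except possibly the last has $\Delta(z)>d$. Adding over the epochs completes the proof. ∎

### A.3 Properties of the Pilot

In this subsection, sums over $t$ run from $1$ to $T_0$. Put $\hat H=\sum_th_t$. Let $\mathcal Z$ be the list of $2m$ points $\bar a\pm\bar M\mathbf e_i$, and let $\operatorname{avg}_z$ denote the average over this list.

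**Lemma 3 (The Step Matrix).** *The pilot satisfies:*

*(a) $F(a)\lesssim\hat H(a)+m^2$ for all $a\in\mathcal B$, and hence $\mathbb EF(w^*)\lesssim B$;*

*(b) $\mathbb E\operatorname{avg}_zH(z)\lesssim B/T_0$;*

*(c) $W\preceq\frac\beta{\sqrt m}(\bar M+\delta I)$, and $\|W^{-1}y\|\lesssim\frac m\beta N(y)$ for all $y$.*

*Proof.* For $(a,M)\in Z$, the definition of $\gamma_t$ gives
$$
\rho_t(a,M)=g_t\cdot(w_t-a)-g_t\cdot M\xi_t-\eta_t+\frac m{T_0}\operatorname{tr}\big((M_t+\delta I)^{-1}M\big),\tag{6}
$$
where $\eta_t=\frac m{T_0}\operatorname{tr}((M_t+\delta I)^{-1}M_t)\in[0,m^2/T_0]$. After rescaling, Lemma 2 states that, simultaneously for all $(a,M)\in Z$,
$$
\sum_t|\rho_t(a,M)|\lesssim\sum_t\rho_t(a,M)_-+m^2.\tag{7}
$$

(a) Take $M=0$ in (7), and use (3) and $\sum_t\eta_t\le m^2$.

(b) The pair $(\xi_t,h_t)$ is independent of $(a_t,M_t)$. Convexity of $H$ and the subgradient inequality therefore give
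$$
T_0\,\mathbb E\operatorname{avg}_zH(z)\le\mathbb E\sum_th_t(w_t)\le\mathbb E\big[\hat H(w^*)+F(w^*)\big]\lesssim B.
$$

(c) By construction, $\operatorname{tr}((\bar M+\delta I)^{-1}W)=\beta/\sqrt m$, which implies the first claim.

For the second, let $M'=(S/m)K^{-1}$. From $S\|y\|\le N(y)\le\sqrt m\|Ky\|$, the eigenvalues of $M'$ are at most $m^{-1/2}$. Thus $(\hat a,M')\in Z$. Moreover, (1) gives
$$
\sum_t|g_t\cdot M'\xi_t|\le\sum_{i=1}^mN(M'\mathbf e_i)\le\sqrt m\,S.
$$
At $(\hat a,M')$, the absolute values of the first three terms of (6) therefore sum over $t$ to at most $F(\hat a)+\sqrt mS+m^2\le2\sqrt mS$. The fourth term is nonnegative, so (7) shows that its sum is $\lesssim\sqrt mS$. By operator convexity of the inverse, that sum is at least
$$
m\operatorname{tr}\big((\bar M+\delta I)^{-1}M'\big)=S\chi.
$$
Hence $\chi\lesssim\sqrt m$, and $\|W^{-1}y\|=\chi\sqrt m\,\|Ky\|/\beta\lesssim(m/\beta)N(y)$. ∎

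We next compare the random norm $N$ with $H$. The comparison must hold at all points simultaneously, because later tolls depend on the pilot.

**Lemma 4 (Uniform Bound on the Learned Norm).** *There is a random variable $Y\ge F(w^*)+m^2$, determined by the pilot periods, such that $\mathbb EY\lesssim mB$ and*
$$
N(w-w^*)\lesssim m\nu T_0H(w)+Y\quad\text{for all }w\in\mathbb R^m.
$$

*Proof.* For each integer $k\ge\max\{1,T_0J\}$, let $\mathcal B_k=\{a\in\mathcal B:T_0H(a)\le k\}$. This set is compact and contains $w^*$. There are deterministic points $a_{k,1},\dots,a_{k,m}\in\mathcal B_k$ such that every $a\in\mathcal B_k$ can be written as
$$
a-w^*=\sum_i\alpha_i(a_{k,i}-w^*),\qquad|\alpha_i|\le1.\tag{8}
$$
To see this, choose from $\mathcal B_k-w^*$ a basis of its span with the largest absolute determinant, apply Cramer's rule, and pad the list with copies of $w^*$ [15]. Define
$$
Y=m\big(F(w^*)+m^2\big)+\sum_{k,i}\big(\hat H(a_{k,i})-3k\big)_+.
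$$
On $\mathcal B$ we have $0\le h_t\le2$, so $\mathbb Ee^{h_t(a)/2}\le1+H(a)\le e^{H(a)}$. Independence and the inequality $y_+\le e^{y/2}$ give
$$
\mathbb E\big(\hat H(a_{k,i})-3k\big)_+\le e^{k-3k/2}=e^{-k/2}.
$$
Together with Lemma 3(a), this proves $\mathbb EY\lesssim mB$.

For $a\in\mathcal B$, the triangle inequality and the choice of $\hat a$ give
$$
N(a-w^*)\le F(a)+F(w^*)+S\le F(a)+2F(w^*)+m^2.\tag{9}
$$
Given $a\in\mathcal B$, take $k=\lfloor T_0H(a)\rfloor+1$. Use (8), and then apply (9) and Lemma 3(a) to each $a_{k,i}$. This yields
$$
N(a-w^*)\le\sum_iN(a_{k,i}-w^*)\lesssim mk+Y\lesssim mT_0H(a)+Y.
$$

Finally, $S\le2T_0+m^2\le3T_0$, so $N(y)\le4T_0\|y\|$. For an arbitrary $w$, Lemma 1(c) gives $N(w-\Pi w)\le4\nu\sqrt m\,T_0H(w)$ and $H(\Pi w)\le H(w)$. The claim follows by taking $a=\Pi w$. ∎

### A.4 Properties of the Toll Updates

We first dispose of ties. Signals take finitely many values, so in Phase III the vector $w_t-\zeta$ lies in a finite set determined by the pilot. The vector $\zeta$ has a density and is independent of the pilot and $h_t$. Convex functions are differentiable almost everywhere. Hence $g_t=\nabla h_t(w_t)$ almost surely, whatever the tie-breaking rule.

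Now define a *reference run* of length $L=T_1+1$, using fresh independent copies $h_1',\dots,h_L'$ of $h_t$:
$$
y_1=\hat a+\zeta,\qquad s_j=\nabla h_j'(y_j)+p,\qquad Q_j=\sum_{i\le j}s_i,\qquad y_{j+1}=y_1-WQ_j.
$$
This run is independent of $\theta$. Conditionally on the pilot, $\zeta$, and $\theta$, each actual run has the law of the initial segment of the reference run of the same length. Set
$$
\Psi=\sum_{j=1}^Ls_j^\top Ws_j,\qquad
\mathcal N=\frac1L\sum_{j=1}^L\mathbb EN(y_j-w^*),\qquad
\mathcal Q=\frac1L\sum_{j=0}^{T_1}\mathbb E\|Q_j\|.
$$
All the expectations below are finite, since $W$ and the signals are bounded.

**Lemma 5 (Step Cost and Average Imbalance).** *If $\beta_0$ is sufficiently small, then $\mathbb E\Psi+\mathcal N+\mathcal Q\lesssim\Xi$.*

*Proof.* We use the following consequences of the definitions, (2), and (9):
$$
|p\cdot y|\le\frac{N(y)}{T_1},\qquad\|s_j\|_\infty\le\frac2{\sqrt m},\qquad N(y_1-w^*)\lesssim Y.
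$$
Also, $T/2\le L\le T$ and $L\le2T_1$. Expanding $Q_j^\top WQ_j$ shows that, for every $z$ and $j$,
$$
\sum_{i\le j}s_i\cdot(y_i-z)=\frac12\sum_{i\le j}s_i^\top Ws_i-\frac12Q_j^\top WQ_j+Q_j\cdot(y_1-z).\tag{10}
$$
The last two terms sum to at most $\frac12(y_1-z)^\top W^{-1}(y_1-z)$. If $z\in\mathcal Z$ or $z=w^*$, then $\|y_1-z\|\le3$. For these points, Lemma 3(c) gives an absolute constant $C_1$ with
$$
\sum_{j\le L}s_j\cdot(y_j-z)\le\frac\Psi2+\frac{C_1m}\beta N(y_1-z).\tag{11}
$$

*Step 1: The step cost.* The points $\bar a\pm\bar M\mathbf e_i$ differ by $2\bar M\mathbf e_i$. Therefore,
$$
s_j^\top\bar Ms_j\le\frac2{\sqrt m}\sum_i|s_j\cdot\bar M\mathbf e_i|\le2\sqrt m\operatorname{avg}_z|s_j\cdot(y_j-z)|.
$$
By Lemma 3(c) and the definition of $\delta$,
$$
\Psi\le2\beta\operatorname{avg}_z\sum_j|s_j\cdot(y_j-z)|+\frac{4\beta mL}{T_0}.\tag{12}
$$
Using $|r|=r+2r_-$ together with (11) and (3), we obtain for $z\in\mathcal Z$
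$$
\sum_j|s_j\cdot(y_j-z)|\le\frac\Psi2+\frac{C_1m}\beta N(y_1-z)+2\sum_jh_j'(z)+\frac2{T_1}\sum_jN(y_j-z).
$$
Substitute this into (12) and move the resulting term $\beta\Psi$ to the left side.

The list $\mathcal Z$ is independent of the functions $h_j'$, so Lemma 3(b) gives $\mathbb E\operatorname{avg}_zh_j'(z)\lesssim B/T_0$. Lemmas 3(b) and 4 give $\mathbb E\operatorname{avg}_zN(z-w^*)\lesssim m\nu B$. Applying the triangle inequality through $w^*$, and then (2), we get
$$
\mathbb E\Psi\lesssim m^2\nu B+\frac{\beta TB}{T_0}+\mathcal N\lesssim\Xi+\mathcal N.\tag{13}
$$

*Step 2: The dual values.* The subgradient inequality gives
$$
h_j'(y_j)\le h_j'(w^*)+s_j\cdot(y_j-w^*)+N(y_j-w^*)/T_1.
$$
Here $y_j$ is independent of $h_j'$. Sum over $j$, and apply (11) with $z=w^*$ and then (13):
$$
\sum_j\mathbb EH(y_j)\lesssim TJ+\mathbb E\Psi+\frac m\beta\mathbb EY+\mathcal N\lesssim TJ+\Xi+\mathcal N.\tag{14}
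$$

*Step 3: Combining the estimates.* Lemma 4, (14), and (2) imply
$$
\mathcal N\lesssim\frac{m\nu T_0}T(TJ+\Xi+\mathcal N)+mB
\lesssim m\nu B+\frac\beta m(\Xi+\mathcal N)
\lesssim m\nu B+\beta\mathcal N.
$$
For sufficiently small $\beta_0$, the last term can be absorbed into the left side. Thus $\mathcal N\lesssim m\nu B\le\Xi$, and (13) gives $\mathbb E\Psi\lesssim\Xi$.

Finally, $Q_j=W^{-1}(y_1-y_{j+1})$, so Lemma 3(c) gives
$$
\mathcal Q\lesssim\frac m\beta(\mathcal N+\mathbb EY)\lesssim\frac{m^2\nu B}\beta=\Xi.\qquad∎
$$

### A.5 Constant Bound on Regret

**Lemma 6 (Regret without the Safeguard).** *Without the safeguard, $\mathbb E\sum_{t=1}^Tg_t\cdot w_t\lesssim\Xi$.*

*Proof.* Since $\sum_{t\le T_0}g_t=T_1p$,
$$
\sum_{t=1}^Tg_t\cdot w_t=\sum_{t\le T_0}g_t\cdot(w_t-w^*)+\sum_{t>T_0}\big[(g_t+p)\cdot w_t-p\cdot(w_t-w^*)\big].
$$
The first sum has expectation at most $\mathbb EF(w^*)\lesssim B\le\Xi$.

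Taking $z=0$ in (10) and using $\|y_1\|\le2$ gives $\sum_{i\le j}s_i\cdot y_i\le\Psi/2+2\|Q_j\|$. Each run has a length that is uniform on $\{0,\dots,T_1\}$. Its expected contribution to the second sum is therefore at most $\mathbb E\Psi/2+2\mathcal Q+2\mathcal N$. Lemma 5 completes the proof. ∎

**Lemma 7 (Cost of the Safeguard).** *The number $\kappa$ of periods closed by the safeguard satisfies $\mathbb E\kappa\lesssim\nu\sqrt m\,\Xi$.*

*Proof.* Couple the algorithms with and without the safeguard so that they agree until closure. Let $X^t$ be the cumulative flow through period $t$ without the safeguard. It is nondecreasing in $t$. Hence, for $k\ge1$, the event $\kappa\ge k$ implies that some edge satisfies
$$
X_e^{T-k}+n>Tc_e.\tag{15}
$$
By (2), $n(T_0+1)\le Tc_e$. Thus (15) forces $j:=T_1-k\ge1$.

Let $Q^{(1)}$ and $Q^{(2)}$ be the partial sums of $g_t+p$ in the two runs. Then
$$
\sum_{t\le T-k}g_t=kp+Q^{(1)}_{\min\{\theta,j\}}+Q^{(2)}_{(j-\theta)_+}.
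$$
We have $c_e\ge n/\nu$, and (2) gives $\|p\|_\infty\le1/(2\nu\sqrt m)$. Combining (15) with Lemma 1(a) yields
$$
k<2\nu+2\nu\sqrt m\Big(\big\|Q^{(1)}_{\min\{\theta,j\}}\big\|+\big\|Q^{(2)}_{(j-\theta)_+}\big\|\Big).
$$
If $k\ge4\nu$, one of these two norms must exceed $k/(8\nu\sqrt m)$.

Put $b_i=8\nu\sqrt m\,\|Q_i\|$ in the reference run, and condition on $\theta$. Exactly $k$ of the $L$ values of $\theta$ exceed $j$. Consequently, for $4\nu\le k<T_1$,
$$
\mathbb P(\kappa\ge k)\le\frac2L\sum_{i=0}^{T_1}\mathbb P(b_i>k)+\frac kL\,\mathbb P(b_{T_1-k}>k).
$$
Now sum over $k$, using $\sum_{k\ge1}\mathbb P(b_i>k)\le\mathbb Eb_i$ for the first term and Markov's inequality for the second. This gives
$$
\mathbb E\kappa\le4\nu+\frac3L\sum_{i=0}^{T_1}\mathbb Eb_i=4\nu+24\nu\sqrt m\,\mathcal Q.
$$
The claim follows from Lemma 5 and $\Xi\ge1$. ∎

We can now finish the proof of Theorem 1. System costs lie in $[0,n\Lambda]$, so the safeguard adds at most $n\Lambda\,\mathbb E\kappa$ to the regret. By (4) and Lemmas 6 and 7, there is an absolute constant $C_2$, independent of all sufficiently small $\beta_0$, such that
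$$
R_T\le mn\Lambda\,(C_2\nu\,\Xi-TJ).
$$
Substituting (5), $\beta=\beta_0\varepsilon/\nu$, and $\Gamma=mn\Lambda J$ gives
$$
R_T\le\frac{3C_2}{\beta_0}\cdot\frac{m^5\nu^3n\Lambda}{\varepsilon}-(1-C_2\beta_0\varepsilon)\,\Gamma T.
$$
Choosing $\beta_0\le\min\{1/8,1/C_2\}$ small enough for Lemma 5 proves the theorem. ∎
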